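# Universality and Undecidability for Discrete-Time Hypergraph Heat Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

On a graph, discrete-time heat diffusion is the power method. After rescaling it converges to an eigenvector, and from a random start it reveals the spectral gap with probability one. Ameranis, Chen, DePavia, Orecchia and Tani extended this diffusion to hypergraphs and proved that it mixes like its graph counterpart. We ask what its rescaled iterates do, and show that they can run any computer program.

We construct one finite hypergraph, with the standard cut function and hyperedges of size at most six, that has a single sparse cut. It is undecidable whether the diffusion started at a given vector ever finds this cut. The simulation holds on open sets of starting vectors and under every tie-breaking rule, and it can be built for arbitrarily short constant steps. As a consequence, the probability that a random start approximates the spectral gap of this hypergraph is an uncomputable real number.

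## 1 Introduction

Spectral partitioning uses heat diffusion in two ways. The *length* of the centered heat vector decays at a rate governed by the spectral gap $\lambda_G$. Its *direction* approaches a slowly decaying eigenvector, which can be rounded to a cut of low conductance. For graphs, both facts follow by diagonalizing the Laplacian.

**From graphs to hypergraphs** The hypergraph Laplacian of Chan, Louis, Tang and Zhang [5] is nonlinear: a hyperedge conducts heat only from its hottest to its coldest vertices. Ameranis et al. [1] showed that a forward-Euler step of constant length still shrinks the heat vector as it does on graphs, and used the iterates for local partitioning.

Less is known about the direction. In continuous time, the Rayleigh quotient is non-increasing, a fact used by Ikeda et al. [8]. Appendix D of [1] gives reasons to doubt that it tends to $\lambda_G$ from a random start. For the discrete-time diffusion, a more basic question seems not to have been asked:

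> Does the direction of the heat vector settle down, and can one tell whether it will ever expose a sparse cut?

**This paper** Both answers are negative. The direction can simulate an arbitrary counter machine while keeping a sparse cut hidden until the machine halts. Section 3 describes the results after the necessary background.

**Other related work on nonlinear diffusions** Rescaled gradient flows and proximal power methods are standard ways of computing nonlinear eigenvectors; see Bungert and Burger [3]. The proximal step of the standard hypergraph Laplacian can now be computed in almost-linear time [12]. Our results concern the explicit step.

General piecewise-affine maps can simulate Turing machines [9, 11], and their stability is undecidable [2]. From that literature we borrow the idea of storing a counter in the exponent of a small number. The closest result we know is Chazelle's theorem that diffusive influence systems are Turing-complete [6]. There, the designer chooses the rule that turns the state into a communication graph, and that graph may be directed. Here, the rule is fixed, every exchange is symmetric, and every step is a subgradient step on one convex function. Goles and Margenstern [7] proved that chip-firing is universal, using an infinite graph.

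## 2 Background: heat diffusion on hypergraphs

A weighted hypergraph $G=(V,E,w)$ has degrees $d_v=\sum_{h\ni v}w_h$ and diagonal degree matrix $D$. We allow hyperedges of size one, called *loops*, which add to the degree and carry no heat. We write $\pi(x)$ for the constant vector with the same degree-weighted mean as $x$.

**Cuts and potentials** The volume of a vertex set is the sum of its degrees. The conductance of a cut is the weight of the hyperedges it splits, divided by the smaller of its two volumes. A *sweep cut* of $x$ has the form $\{v:x(v)>c\}$. The standard potential and its Rayleigh quotient are

$$
\mathcal U(x)=\frac12\sum_h w_h\min_{c}\|x_h-c\mathbf 1\|_\infty^2=\frac18\sum_h w_h\Big(\max_h x-\min_h x\Big)^2,\qquad
\mathcal R(x)=\frac{2\,\mathcal U(x)}{\|x-\pi(x)\|_D^2}.
$$

The spectral gap $\lambda_G$ is the minimum of $\mathcal R$ over non-constant vectors.

**The discrete-time diffusion** Fix a rational step length $\eta\in(0,1]$. The diffusion is

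$$
x_{t+1}=x_t-\eta D^{-1}\xi_t,\qquad \xi_t\in\partial\,\mathcal U(x_t). \tag{1}
$$

The process of [1] takes $\eta=1$ and the subgradient of least $D^{-1}$-norm.

We call $\eta w_h/4$ the *strength* of $h$. In one step, $h$ moves heat from its hottest to its coldest vertices, in an amount equal to its strength times $\max_hx-\min_hx$. Each value then changes by the net heat received, divided by the degree. The choice of $\xi_t$ only decides how tied vertices share the heat. A hyperedge with unique extremes acts as an ordinary edge between them.

It is shown in [1] that $\mathcal R\le1$, and that every subgradient satisfies $\langle\xi,x\rangle=2\,\mathcal U(x)$, $\xi\perp\mathbf 1$ and $\|\xi\|_{D^{-1}}^2\le2\,\mathcal U(x)$. Expanding the square gives their mixing bound

$$
\|x_{t+1}-\pi(x_0)\|_D^2\le\big(1-\eta\,\mathcal R(x_t)\big)\,\|x_t-\pi(x_0)\|_D^2. \tag{2}
$$

## 3 Our contributions

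A hyperedge is an awkward logic gate. It cannot compare two values without disturbing them, and it always pushes them together. Our starting point is that a step of constant length can *overshoot* a tie. Overshooting yields an oscillator, and an oscillator can switch other hyperedges on and off.

- In Section 4, we run any counter machine using two operations: fixed scalings, and comparisons that shrink the winner.
- In Section 5, we build a hypergraph whose diffusion performs these operations exactly, in a prescribed cyclic order. The rescaled orbit stays a fixed distance from every relevant tie.
- In Section 6, we attach a sparse cut and prove our main result, Theorem 6.3. If the machine halts, the diffusion finds the cut and its Rayleigh quotient falls to $(1+\delta)\lambda_G$ or less. Otherwise the quotient stays at least $1/20$ forever, although $\lambda_G\le\delta$.
- In Section 7, we deduce that success is undecidable on a fixed hypergraph, and that the success probability from a random start is Turing-equivalent to the halting problem.

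**Paper organization** The main text gives the constructions and statements. All proofs are in Section A of the Supplementary Material.

## 4 Counter machines and amplitude programs

A counter machine has finitely many counters with values in $\mathbb N$ and finitely many states, including a halting state $o$. Every other state $q$ carries one of three instructions:

- increment a counter and go to $q'$;
- decrement a counter and go to $q'$;
- test a counter, going to $q'$ if it is nonzero and to $q''$ otherwise.

For every recursively enumerable $K\subseteq\mathbb N$, some counter machine, started with $n$ in its first counter and zero in the others, halts exactly when $n\in K$ [10]. We may assume that no state jumps to itself, that $o$ is not the initial state, and that a zero counter is never decremented.

**Encoding** We use one *node* for each state and two nodes $a,b$ for each counter. Node $i$ holds an *amplitude* $z_i$. For a counter, put $\Sigma=(z_a+z_b)/2$ and $\Delta=(z_a-z_b)/2$.

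Let $\epsilon>0$ be a small rational and let $\theta=1/(1-\epsilon)$. The current state has amplitude $\theta$, and we say that it holds the *token*. All other states have amplitude $1$. A counter with value $N$ has

$$
\Sigma=1,\qquad \Delta=\tfrac{\epsilon}{10}\,\theta^{-N}.
$$

**Channels** Operations act on *channels*. Each state is a channel, and each counter has three. A channel $\chi$ comes with a projection $\Pi_\chi$, which sets all coordinates outside its nodes to zero. The last column below is used in Section 5.

| Channel $\chi$ | Action of $\Pi_\chi$ | $\epsilon_\chi$ | Edges |
|---|---|---|---|
| state $q$ | keeps $z_q$ | $\epsilon$ | $q^+q^-$ |
| probe | keeps $z_a$ | $2\epsilon$ | $a^+a^-$ |
| straight | keeps $z_a,z_b$ | $\epsilon$ | $a^+a^-,\ b^+b^-$ |
| crossed | $(z_a,z_b)\mapsto(\Sigma,\Sigma)$ | $\epsilon$ | $a^+b^-,\ b^+a^-$ |

*Scaling* $\chi$ by $c$ means applying $I+(c-1)\Pi_\chi$. Scaling the straight channel multiplies both $\Sigma$ and $\Delta$, while scaling the crossed channel multiplies only $\Sigma$.

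A *duel* is held between a state and another channel. A side *wins with margin* $\kappa$ if each of its amplitudes exceeds each amplitude of the other side by at least $\kappa$. The winner $\chi$ is scaled by $1-\epsilon_\chi$.

**Moving the token** The routine $\mathrm{Move}(\chi\to\chi';\tau)$ has four phases:

1. Scale $\chi$ by $1/\tau$.
2. Hold a duel between $\chi$ and $\chi'$.
3. Scale $\chi$ by $\tau$.
4. Scale $\chi'$ by $1/(1-\epsilon_{\chi'})$.

If $\chi'$ wins, the net effect is the identity. If $\chi$ wins, the token passes: $\chi$ is scaled by $1-\epsilon_\chi$ and $\chi'$ by $1/(1-\epsilon_{\chi'})$.

The default threshold is $\tau=1+\epsilon/2$. We also define $\tau_*$ by $\theta/\tau_*=1+\epsilon/10-\epsilon^2/20$. Each state $q\ne o$ receives a *block* of phases:

| Instruction | Block |
|---|---|
| increment | $\mathrm{Move}(q\to\text{crossed})$, $\mathrm{Move}(\text{straight}\to q')$ |
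| decrement | $\mathrm{Move}(q\to\text{straight})$, $\mathrm{Move}(\text{crossed}\to q')$ |
| test | $\mathrm{Move}(q\to\text{probe};\tau_*)$, $\mathrm{Move}(\text{probe}\to q')$, $\mathrm{Move}(q\to q'')$ |

The *program* is the concatenation of these blocks, repeated forever. Let $P$ be its period. Let $z(t)$ be the amplitudes after $t$ phases, starting from the encoding of input $n$.

**Lemma 4.1.** *For all sufficiently small $\epsilon$, the following hold for every input.*

1. *Every duel is won with margin $\kappa=\epsilon^2/20$, and all amplitudes stay within $3\epsilon$ of $1$.*
2. *Let $t_0$ be the first time at which $z_o(t_0)>1$. Then $t_0$ is finite exactly when the machine halts, in which case $z_o(t_0)=\theta$.*
3. *The product of the scalings applied during any block is diagonal in the coordinates $z_q,\Sigma,\Delta$.*

## 5 Running programs by heat diffusion

We add two clock nodes $k_j,k'_j$ for each phase $j\in\mathbb Z_P$, and a reference node $r$. Together with the nodes of Section 4, these are the *machine nodes*. One further node $f$ will serve as a brake in Section 6.

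The vertex set $A$ has two vertices $i^+,i^-$ for each node $i$, and one more vertex $g$. A vector is *odd* if $x(i^\pm)=\pm z_i$ and $x(g)=0$. It is *even* if $x(i^+)=x(i^-)$ for all $i$. Put $\mathbf f=\mathbf 1_{f^+}-\mathbf 1_{f^-}$.

We now define a hypergraph $H$ on $A$. Let $\gamma>0$ be a small rational and set $\epsilon=\gamma^2$. State vertices have degree $2$, the vertices of $k'_j$ have a degree $d'_j$ given below, and all other vertices have degree $1$. Loops are added at the end to attain these degrees. *Lowering* an edge means reducing its strength.

**Background** Put

$$
\beta=\frac\eta8,\qquad \alpha=\frac{\beta}{16|A|},\qquad \rho=1-\beta+2\alpha .
$$

Join every two vertices $v,v'$ by an edge of strength $\beta d_vd_{v'}/\mathrm{vol}(A)$. This multiplies every mean-zero vector by $1-\beta$ in each step. Next, lower $i^+i^-$ by $\alpha d_{i^+}$ for each machine node $i$, and lower $f^+f^-$ by $\alpha/2$. Odd vectors on the machine nodes are now multiplied by $\rho$, and $\mathbf f$ by $\rho-\alpha$.

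**Gates** Adding $k_j^+,k_j^-$ to a hyperedge disables it whenever $k_j$ has the largest amplitude, because the heat then flows from $k_j^+$ to $k_j^-$.

For each edge $e$ in the channel table, we define numbers $\omega_j(e)$. If phase $j$ is a fixed scaling by $c$ of a channel containing $e$, put $\omega_j(e)=\rho(1-c)d/2$, where $d$ is the degree of the endpoints of $e$. Otherwise put $\omega_j(e)=0$. Lower $e$ by $\bar\omega(e)=\max_j|\omega_j(e)|$. For every $j$, add the hyperedge $e\cup\{k_j^\pm\}$ with strength $\bar\omega(e)+\omega_j(e)\ge0$.

If phase $j$ is a duel between a state $q$ and a channel $\chi$, also add $e\cup\{q^\pm,k_j^\pm\}$ for each edge $e$ of $\chi$. These hyperedges share a total strength of $\rho\epsilon$ equally.

We call all the hyperedges just added that contain $k_j^\pm$ the *gates of phase $j$*. Let $W_j$ be their total strength.

**Clocks** Define $\sigma_j$ and $d'_j$ by

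$$
\Big(1+\gamma+\frac{2W_j}{\rho}\Big)(1+\gamma)^{P-2}(1+\gamma-\sigma_j)=1,\qquad
\frac{\sigma_j}{d'_j}=(1-\gamma)^{1-P}-(1-\gamma). \tag{3}
$$

Add the hyperedge $\{k_j^\pm,k_j'^\pm\}$ with strength $\rho\sigma_j/2$. Lower $k_j^+k_j^-$ by $W_j+\rho\gamma/2$, and lower $k_j'^+k_j'^-$ by $\rho d'_j\big((1-\gamma)^{1-P}-1\big)/2$. The amplitude of $k_j$ will trace a sawtooth that dips below the program's amplitudes exactly in phase $j$.

**Lemma 5.1.** *For small $\gamma$, $H$ has non-negative rational weights, hyperedges of size at most six, and degrees in $[1/2,2]$. Each pair $v,v'$ is joined by an edge of weight at least $d_vd_{v'}/(3\,\mathrm{vol}(A))$, and each $v$ has a loop of weight at least $d_v/4$.*

*Extend $z(t)$ by $z_r=1+\epsilon/2$, $z_f=0$, and suitable rational, periodic, non-constant clock amplitudes. Let $X_t$ be the odd vector with amplitudes $\rho^tz(t)$. Then:*

1. *$(X_t)$ is an orbit of the diffusion on $H$. On all vectors within $\ell_\infty$-distance less than $\kappa\rho^t/2$ of $X_t$, a step is given by one linear map $M_t$, which is a contraction in $\|\cdot\|_D$.*
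2. *$M_t$ preserves the space of odd vectors on the machine nodes, and $M_t\mathbf f=(\rho-\alpha)\mathbf f$. It also preserves the even mean-zero vectors, on which its norm is at most $\rho-3\alpha/2$.*
3. *Call an odd vector $Z_0$ on the machine nodes $\zeta$-close to $X_0$ if each coordinate has relative error less than $\zeta$, where counters use the coordinates $\Sigma,\Delta$. Then*
$$\|M_{t-1}\cdots M_0Z_0-X_t\|_\infty\le C\zeta\rho^t\quad\text{for all }t,$$
*where $C$ depends only on $H$.*

## 6 Hiding a sparse cut

Fix $H$ as in Lemma 5.1, and let $\mu,\nu>0$ be small rationals. Put $\mu'=(1/\mu+1/\mathrm{vol}(A))^{-1}$ and $\omega=\mu'\nu$. We obtain $G$ by adding a vertex $m$ of degree $\mu$ and four hyperedges of strength $\omega$:

$$
\{m,g,f^+\},\quad\{m,g,f^-\},\quad\{m,o^+,r^+\},\quad\{m,r^-\}. \tag{4}
$$

We also lower $r^+r^-$ by $\omega/2$, and adjust the loops so that all degrees are as prescribed.

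The cut $(\{m\},A)$ is sparse, so in a graph any imbalance across it would outlive everything else. The first two hyperedges prevent this. They connect $m$ to the cold vertex $f^-$ when $m$ is warmer than $g$, and to the hot vertex $f^+$ when it is cooler. The last two hyperedges pull $m$ equally in both directions until the token reaches $o$.

For $x\in\mathbb R^V$, let $\bar x$ be its degree-weighted mean on $A$, and write

$$
s=x(m)-\bar x,\qquad u=x|_A-\bar x\mathbf 1=Z+c\,\mathbf f+y .
$$

Here $Z$ is odd and supported on the machine nodes, and $y$ is even with mean zero. Let $O_n$ be the nonempty open set on which $Z$ is $\zeta$-close to the vector $X_0$ for input $n$, and

$$
0<c<\zeta,\qquad \|y\|_D<\nu c/10,\qquad |s|<2\nu c .
$$

The next two lemmas hold when $\zeta$ and $\mu$, and then $\nu$, are sufficiently small. How small does not depend on $n$ or on the choice of subgradients.

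**Lemma 6.1.** *If $x_0\in O_n$, then for every finite $t\le t_0$,*

$$
Z_t=M_{t-1}\cdots M_0Z_0,\qquad 0<c_t\le\zeta\rho^t,\qquad\|y_t\|_D\le\nu c_t/10,\qquad|s_t|\le2\nu c_t. \tag{5}
$$

**Lemma 6.2.** *If $x_0\in O_n$ and $t_0<\infty$, then for all large $t$ we have $s_t>0$ and $\|u_t\|_D\le C\nu s_t$, where $C$ depends only on $H$.*

Together they give our main result.

**Theorem 6.3.** *Let $K\subseteq\mathbb N$ be recursively enumerable, let $\eta\in(0,1]$ be rational, and let $0<\delta<1/100$. There is a connected hypergraph $G$, with integer weights and hyperedges of size at most six, such that $\lambda_G\le\delta$, one cut has conductance at most $\delta$, and all other cuts have conductance at least $1/16$.*

*Moreover, there is a computable sequence of open balls $B_n\subset\mathbb R^V$, with rational centers and radii, such that every orbit of (1) starting in $B_n$ satisfies the following.*

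1. *If $n\in K$, then for all large $t$ the sparse cut is a sweep cut of $x_t$, and $\mathcal R(x_t)\le(1+\delta)\lambda_G$.*
2. *If $n\notin K$, then the sparse cut is never a sweep cut of $x_t$, and $\mathcal R(x_t)\ge1/20$ for all $t$. The direction of $x_t-\pi(x_0)$ does not converge.*

## 7 Undecidability and random starting vectors

We now specialize to the process of [1]. Say that $x_0$ *succeeds* if $\mathcal R(x_t)<2\lambda_G$ for some $t$. Let $p_G$ be the probability of success for $x_0\sim\mathcal N(0,D^{-1})$. Equivalently, $x_0$ is uniform on the unit sphere of mean-zero vectors in the $D$-geometry. On a connected graph, $p_G=1$, and the success of a rational vector is decided by linear algebra.

**Theorem 7.1.** *There is a fixed hypergraph $G$ for which:*

1. *it is undecidable whether a rational starting vector succeeds;*
2. *no computable function of a successful rational starting vector bounds its time to success;*
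3. *$p_G$ is Turing-equivalent to the halting problem. In particular, it is uncomputable, transcendental and less than one.*

The proof of the last part adapts the usual argument for Chaitin's halting probability [4]. It is here that we need the simulation to hold on open sets.

These theorems concern exact arithmetic. They are consistent with (2), since the unscaled iterates converge geometrically throughout the computation. The balls $B_n$ have small measure, and we do not prove that coarse approximation of $p_G$ is impossible. We also leave open the cases of single-vertex seeds, hyperedges of size three, and continuous time.

# Supplementary Material

## A Deferred proofs

### A.1 Deferred proofs from Section 4

**Proof of Lemma 4.1.** We show by induction that between Moves there is exactly one token, and that $0<\Delta\le\epsilon/10$ for every counter whose probe does not hold it. The token is in one of three places:

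- at a state, which has amplitude $\theta$;
- in a counter, which has $\Sigma=\theta$;
- at a probe, where $z_a$ is its encoded value divided by $1-2\epsilon$.

The last two cases occur only between the first two Moves of a block.

Consider a Move with the default threshold. Up to errors $O(\epsilon^2)$, the amplitudes at its duel are as follows. If the source holds the token, its amplitudes are at least $1+0.4\epsilon$, and those of the target are at most $1+0.1\epsilon$. Otherwise, the source amplitudes are at most $1-0.4\epsilon$, and those of the target are at least $1-0.1\epsilon$. So the source wins exactly when it holds the token, and the margin is at least $\epsilon/4$.

Now consider $\mathrm{Move}(q\to\text{probe};\tau_*)$. The target amplitude is $1+(\epsilon/10)(1-\epsilon)^N$. Without the token, $q$ enters the duel at $1-0.9\epsilon+O(\epsilon^2)$ and loses. With the token, it enters at $1+\epsilon/10-\epsilon^2/20$, so it wins exactly when $N\ge1$. In all cases the margin is at least $\epsilon^2/20$.

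Hence the block of $q$ is the identity if the token is elsewhere. If the token is at $q$, then:

- An increment maps $(\Sigma,\Delta)=(1,\Delta)$ to $(\theta,\Delta)$ and then to $(1,\Delta/\theta)$.
- A decrement maps it to $(\theta,\theta\Delta)$ and then to $(1,\theta\Delta)$. Since $N\ge1$, we have $\theta\Delta\le\epsilon/10$.
- A test with $N\ge1$ sends the token through the probe to $q'$, and the scalings of $z_a$ cancel. A test with $N=0$ leaves the token at $q$ until the third Move sends it to $q''$.

This completes the induction and proves part 3. Inspecting the four phases of a Move shows that no amplitude differs from $1$ by more than $2.1\epsilon+O(\epsilon^2)$, which finishes part 1.

Each period executes at least one instruction until the machine halts. The state $o$ is only ever a target, so its amplitude is $1$ or $1-\epsilon$ until the token arrives and raises it to $\theta$. This proves part 2. ∎

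### A.2 Deferred proofs from Section 5

**Proof of Lemma 5.1.** Implicit constants depend only on the machine and $\eta$. Note that $\alpha$ and $\rho$ do not depend on $\gamma$.

*Weights.* All scaling factors are $1+O(\epsilon)$, so $\bar\omega(e)$ and $W_j$ are $O(\gamma^2)$. Equation (3) gives rational numbers $\sigma_j=P\gamma+O(\gamma^2)$ and $d'_j=1+O(\gamma)$.

A background edge starts with weight $d_vd_{v'}/(2\,\mathrm{vol}(A))$. Since all degrees lie in $[1/2,2]$, the lowerings proportional to $\alpha$ remove at most a quarter of it. All other changes are $O(\gamma)$. The non-loop weight at $v$ is at most $d_v/2+O(\gamma)$. The claims about weights follow.

*Clocks.* Write $t\equiv j+\ell\pmod P$ with $0\le\ell<P$. At $\ell=0$, set $z_{k_j}=1-\gamma/2$ and $z_{k'_j}=1+(2P-7/2)\gamma$. Define the remaining values by these multipliers:

| Step taken at | $\ell=0$ | $1\le\ell\le P-2$ | $\ell=P-1$ |
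|---|---|---|---|
| $k_j$ | $1+\gamma+2W_j/\rho$ | $1+\gamma$ | $1+\gamma-\sigma_j$ |
| $k'_j$ | $1-\gamma$ | $1-\gamma$ | $(1-\gamma)^{1-P}$ |

Each row has product one over a period, so the amplitudes are exactly periodic. Moreover,

$$
z_{k_j}=1+(\ell-\tfrac12)\gamma+O(\gamma^2),\qquad z_{k_j}-z_{k'_j}=(2\ell-2P+3)\gamma+O(\gamma^2).
$$

The program's amplitudes are within $3\gamma^2$ of $1$. Thus $k_j$ is below all of them when $\ell=0$ and above all of them otherwise. It is above $k'_j$ exactly when $\ell=P-1$. These comparisons have margin at least $\gamma/4$.

*Part 1.* Combine these margins with Lemma 4.1. In every hyperedge of size greater than two, the maximum and the minimum of $X_t$ are each separated from all other values by at least $\kappa\rho^t$. Throughout the stated neighborhood, each hyperedge therefore acts as one fixed edge. The resulting map $M_t$ is a diffusion step on a graph with loops, so it is self-adjoint and contracting in the $D$-geometry.

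We compute its action on odd vectors. Strength $\omega$ on $i^+i^-$ subtracts $2\omega z_i/d_{i^+}$ from $z_i$. Strength $\omega$ on both crossed edges subtracts $2\omega\Sigma$ from each of $z_a,z_b$. In either case, strength $\omega$ on each edge of a channel with vertex degree $d$ contributes $-(2\omega/d)\Pi_\chi$.

At a time $t\equiv j$, the gates of all other phases act on their own clock edges. The gates of phase $j$ of the form $e\cup\{k_j^\pm\}$ act on $e$. After the lowering by $\bar\omega(e)$, they leave a net strength $\omega_j(e)$, which contributes $\rho(c-1)\Pi_\chi$ in a scaling phase. In a duel, the remaining gates place total strength $\rho\epsilon$ on the edges of the winner $\chi$. For each of the four channel types, this contributes $-\rho\epsilon_\chi\Pi_\chi$. Adding the background $\rho I$ gives $\rho$ times the operation of phase $j$.

The edge $k_j^+k_j^-$ receives strength $W_j$ when $\ell\ne0$, and a further $\rho\sigma_j/2$ when $\ell=P-1$. The edge $k_j'^+k_j'^-$ receives $\rho\sigma_j/2$ when $\ell\ne P-1$. With their lowerings and (3), this gives $\rho$ times the multipliers in the table. The node $r$ sees only the background. Hence $M_tX_t=X_{t+1}$.

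*Part 2.* The hypergraph is invariant under the swap $i^+\leftrightarrow i^-$, and $X_t$ is odd. So $M_t$ commutes with the swap. Only background edges meet $f^\pm$, which gives $M_t\mathbf f=(\rho-\alpha)\mathbf f$. By self-adjointness, $M_t$ also preserves the orthogonal complement of $\mathbf f$ among odd vectors.

Edges $i^+i^-$ carry no heat on even vectors. On even mean-zero vectors, $M_t$ therefore differs from $(\rho-2\alpha)I$ only through the crossed edges. Their contribution has norm $O(\gamma^2)\le\alpha/2$.

*Part 3.* If $t$ is the end of a block, then $M_{t-1}\cdots M_0$ is diagonal in the stated coordinates, by Lemma 4.1. It therefore preserves relative errors. All coordinates of $X_t$ are at most $2\rho^t$, so the error is $O(\zeta\rho^t)$. A block has at most twelve steps, each a contraction, and $\rho\ge7/8$. The bound thus extends to all $t$. ∎

### A.3 Deferred proofs from Section 6

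A step on $G$ is the sum of a step on $H$ and the contribution of the *attachment*, by which we mean the hyperedges (4) and the extra lowering of $r^+r^-$. If $m$ receives heat $\omega J_t$, then $A$ loses the same amount. By the definition of $\mu'$,

$$
s_{t+1}=s_t+\nu J_t. \tag{6}
$$

Also $\omega\le\mu\nu\le\nu$. In the next two proofs, implicit constants depend only on $H$, and temperatures are measured relative to $\bar x$.

**Proof of Lemma 6.1.** Assume (5) at a time $t<t_0$, and drop the subscript $t$ from $Z,c,y,s,J$. By Lemma 5.1, $\|u_t-X_t\|_\infty=O(\zeta\rho^t)$. For small $\zeta$, the step on $H$ is therefore $M_t$.

Since $z_o(t)\le1$ and $z_r=1+\epsilon/2$, the hyperedge $\{m,o^+,r^+\}$ acts as the edge $mr^+$. Write $Z_r=Z(r^+)$ and $y_r=y(r^\pm)$. The edges $mr^\pm$ and the lowering together change the value at $r^\pm$ by

$$
-\omega(\pm Z_r+y_r-s)\pm\omega Z_r=\omega(s-y_r).
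$$

This change is even. These edges contribute $2(y_r-s)=O(\nu c)$ to $J$.

The two remaining hyperedges meet $A$ only in $g$ and $f^\pm$. Their vertices have temperatures $\pm c+O(\nu c)$ at $f^\pm$, and $O(\nu c)$ at $g$ and $m$. Altogether, the attachment adds to $u$ a vector of norm $O(\mu\nu c)$ whose $Z$-component is exactly zero. Thus $Z_{t+1}=M_tZ$, and

$$
c_{t+1}=\big(\rho-\alpha+O(\mu\nu)\big)c,\qquad
\|y_{t+1}\|_D\le\big(\rho-\tfrac32\alpha+O(\mu)\big)\frac{\nu c}{10}.
$$

For small $\mu$, these give $0.8c\le c_{t+1}\le\rho c$ and $\|y_{t+1}\|_D\le\nu c_{t+1}/10$.

However ties are broken, $J=-\varphi c+O(\nu c)$ for some $\varphi\in[-1,1]$. If $|s|>\nu c/10$, then $|s|>|y(g)|$, and so $\varphi=\operatorname{sign}(s)$. Considering the cases $|s|\le\nu c/10$ and $\nu c/10<|s|\le2\nu c$ in (6), we obtain

$$
|s_{t+1}|\le1.1\,\nu c+O(\nu^2c)\le2\nu c_{t+1}.
$$

This is (5) at time $t+1$. ∎

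**Proof of Lemma 6.2.** The dynamics is homogeneous, so we may divide all vectors by $\rho^{t_0}$ and count time from $t_0$. Let $T$ be a constant, chosen below before $\nu$.

*The first $T$ steps.* Put $\hat u_t=M_{t-1}\cdots M_0u_0$. By Lemmas 5.1 and 6.1, $\|\hat u_t-X_t\|_\infty=O(\zeta\rho^t)$ for all $t$. For small $\zeta$, this is at most $\kappa\rho^t/4$.

For $t\le T$ and small $\nu$, we claim that $\|u_t-\hat u_t\|_D$ and $|s_t|$ are $O_T(\nu)$. Indeed, while these bounds hold, the step on $H$ is the contraction $M_t$, and the attachment changes $u$ and $s$ by $O(\nu)$. The claim follows by induction.

During these steps $m$ is the coldest vertex of $\{m,o^+,r^+\}$, and $X_t$ vanishes at $g$ and $f^\pm$. Hence

$$
J_t=\max\{X_t(o^+),X_t(r^+)\}-X_t(r^+)+O(\zeta\rho^t)+O_T(\nu).
$$

The main term is always non-negative. At $t=0$ it equals $\theta-1-\epsilon/2\ge\epsilon/2$. Sum (6), using $|s_0|\le2\nu\zeta$ and $\sum_t\rho^t=O(1)$. We get

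$$
s_T\ge\nu\big(\epsilon/2-O(\zeta)-O_T(\nu)\big)\ge\nu\epsilon/4,\qquad\|u_T\|_D=O(\rho^T). \tag{7}
$$

The required bound on $\zeta$ does not depend on $T$.

*All later steps.* We no longer track the machine. The edges guaranteed by Lemma 5.1 give $\lambda_H\ge1/16$. By (2), any step on $H$ multiplies $\|u\|_D$ by at most $1-\eta/32$. So there is a constant $C_1$ such that, for arbitrary vectors and subgradients,

$$
\begin{aligned}
\|u_{t+1}\|_D&\le(1-\eta/32)\|u_t\|_D+C_1\nu\big(\|u_t\|_D+|s_t|\big),\\
|s_{t+1}-s_t|&\le C_1\nu\big(\|u_t\|_D+|s_t|\big).
\end{aligned}
$$

Put $\psi_t=\|u_t\|_D/s_t$, and suppose that

$$
s_t>0,\qquad C_1\nu(1+\psi_t)\le\eta/128. \tag{8}
$$

Then $s_{t+1}\ge(1-\eta/128)s_t$, and

$$
\psi_{t+1}\le(1-\eta/64)\psi_t+2C_1\nu\le\max\{\psi_t,\ 128C_1\nu/\eta\}.
$$

For small $\nu$, condition (8) therefore persists once it holds, and $\limsup_t\psi_t\le128C_1\nu/\eta$.

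By (7), $\nu\psi_T=O(\rho^T/\epsilon)$. Choosing $T$ large and then $\nu$ small makes (8) hold at time $T$. ∎

**Proof of Theorem 6.3.** Apply the construction to a counter machine for $K$. Fix $\zeta$ and $\mu\le1/2$ as in the two lemmas, and take $\nu$ small. Constants may now depend on $\mu$.

Multiplying all weights by a common denominator changes neither the diffusion, nor $\mathcal R$, nor any conductance. It therefore suffices to work with rational weights. The set $O_n$ is nonempty and is defined by strict polynomial inequalities with rational coefficients computable from $n$. Hence we can compute a rational ball $B_n\subseteq O_n$.

*Cuts.* The cut $(\{m\},A)$ has weight $16\omega/\eta$, so its conductance is at most $16\nu/\eta\le\delta$. In $G$, every pair in $A$ is still joined by an edge of weight at least $d_vd_{v'}/(4\,\mathrm{vol}(A))$. A cut that splits $A$ into $S$ and $S'$ thus has weight at least $\frac18\min\{\mathrm{vol}(S),\mathrm{vol}(S')\}$. Adding $m$ to a side at most doubles its volume, so the conductance is at least $1/16$.

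*The spectral gap.* The same edges, and a direct computation, give

$$
2\,\mathcal U(x)\ge\tfrac1{16}\|u\|_D^2,\qquad\|x-\pi(x)\|_D^2=\|u\|_D^2+\mu's^2. \tag{9}
$$

We have $\lambda_G\le\mathcal R(\mathbf 1_m)=4\nu/\eta\le\delta$. By (9), a minimizer of $\mathcal R$ then satisfies $\|u\|_D=O(\sqrt\nu)\,|s|$. At that minimizer, each hyperedge in (4) has range $(1+O(\sqrt\nu))|s|$. Therefore

$$
\lambda_G\ge\big(1-O(\sqrt\nu)\big)\,4\nu/\eta. \tag{10}
$$

*The case $n\in K$.* By Lemmas 4.1 and 6.2, eventually $s_t>0$ and $\|u_t\|_D=O(\nu)s_t$. Then $m$ is the unique hottest vertex, so $\{m\}$ is a sweep cut. The hyperedges inside $A$ contribute at most $\|u_t\|_D^2=O(\nu^2)s_t^2$ to $2\,\mathcal U(x_t)$. Those in (4) contribute $(1+O(\nu))\,4\omega s_t^2/\eta$. Hence $\mathcal R(x_t)\le(1+O(\nu))\,4\nu/\eta$, which is at most $(1+\delta)\lambda_G$ by (10).

*The case $n\notin K$.* Now (5) holds for all $t$. It gives $x_t(r^-)<x_t(m)<x_t(r^+)$, so no sweep cut separates $m$ from $A$. It also gives $\mu's_t^2\le\|u_t\|_D^2/4$, and then (9) yields $\mathcal R(x_t)\ge1/20$.

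Finally, by (5) the ratio

$$
\frac{x_t(k_0^+)-x_t(k_0^-)}{x_t(r^+)-x_t(r^-)}
$$

is periodic and non-constant. Its denominator is $\Theta(\rho^t)$, and so is $\|x_t-\pi(x_0)\|_D$. The direction therefore cannot converge. ∎

### A.4 Deferred proofs from Section 7

**Proof of Theorem 7.1.** Apply Theorem 6.3 with $\eta=1$, $\delta=1/200$ and $K$ the halting set. Every point of $B_n$ succeeds if $n\in K$, and none succeeds otherwise. Taking the centers of the balls proves part 1.

The minimum-norm step, the Rayleigh quotient and $\lambda_G$ are all first-order definable over the reals with rational coefficients. So the set $S_T$ of vectors that succeed by time $T$ is semialgebraic, with a description computable from $T$. Membership in $S_T$ is decidable by Tarski's decision procedure for the reals. A computable time bound would thus contradict part 1, which proves part 2.

Let $\Gamma$ be the Gaussian measure of the starting vector. The $\Gamma$-measure of a given semialgebraic set is computable. Its boundary is null, so the rational boxes inside the set and those inside its complement together exhaust the full measure, and both containments are decidable. Hence $p_G=\sup_T\Gamma(S_T)$ is the limit of a computable non-decreasing sequence, and it can be computed with an oracle for $K$.

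Conversely, suppose we can approximate $p_G$ to any precision. Given $n$, search for a $T$ such that

$$
p_G-\Gamma(S_T)<\Gamma(B_n).
$$

The search ends because $\Gamma(B_n)>0$. If $n\in K$, all of $B_n$ succeeds, and the inequality forces $B_n$ to meet $S_T$. If $n\notin K$, the two sets are disjoint. Whether they meet is decidable, so $p_G$ computes $K$. ∎
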